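\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Sharp Approximation Threshold for Budget Allocation\\ in Contextual Crowd Labeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the instances sent to a crowd have feature vectors, a label bought for one instance is informative about the others. Chen, Lin and Zhou modeled the resulting budget allocation problem as a Bayesian Markov decision process with logistic labels and a Gaussian prior. Its optimal policy is given by a dynamic program of exponential size. We determine how much extra budget an efficient policy needs in order to match it. Suppose that there are $K$ instances, that workers are homogeneous, and that every logit has prior standard deviation at most a constant $R$. For arbitrary features and prior means, and any budget $T$ polynomial in $K$, we give an index policy that comes within $o(1)$ of the optimal error rate at budget $T$ by using $\exp((1+o(1))R\sqrt{2\ln K})\,T$ labels. Unless NP has randomized quasi-polynomial algorithms, no polynomial-time policy can lower the constant $1$ in the exponent. This holds even if the policy is only asked to beat random guessing by a constant on problems where the optimal policy is almost always right. Both results extend to $R=R_0(\ln K)^\kappa$ with $0\le\kappa<1/2$.
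\end{abstract}

\section{Introduction}

A requester who wants a data set labeled by a crowd pays for each answer. Since single answers are noisy, she has to decide which instances deserve repeated labeling. Her instances are seldom unrelated. Web pages, images and sentences come with features, and instances with similar features tend to draw similar answers. A few well-chosen labels may therefore settle many instances that no worker ever sees.

Chen, Lin and Zhou \cite{CLZ} treated budget allocation as a Bayesian Markov decision process (MDP). They described the optimal policy by dynamic programming (DP), and proposed the optimistic knowledge gradient (Opt-KG) as a tractable substitute. For independent instances they proved that Opt-KG is consistent as the budget grows, and they asked for guarantees at a finite budget. They also formulated a contextual MDP, in which the probability of a positive label is a logistic function of the features and the weight vector has a Gaussian prior. No guarantee was given for this model. Because each label changes the posterior of every instance, the decompositions available for independent instances do not apply to it. This leads to the question that we study: \emph{how many more labels does a polynomial-time policy need in order to be as accurate as the optimal policy?}

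We answer the question for binary labels and homogeneous workers. Let $K$ be the number of instances, and let $R$ bound the prior standard deviation of each logit. For constant $R$ and budgets polynomial in $K$, the worst-case multiplicative overhead is
\begin{equation}\label{eq:threshold}
\exp\Bigl((1+o(1))\,R\sqrt{2\ln K}\Bigr).
\end{equation}
The upper bound is unconditional. The lower bound assumes that NP has no randomized quasi-polynomial algorithms. The overhead is thus smaller than every power of $K$, whatever the dimension, and larger than every power of $\ln K$.

The exponent has a simple meaning. A label is nearly worthless when its logit is far from zero, because its outcome is then almost certain. Among $K$ logits, some may lie $R\sqrt{2\ln K}$ closer to zero than expected. The optimal policy can spend labels on \emph{finding out where the informative labels are}. Up to lower-order factors, this is the only advantage that planning ahead provides, and in the worst case an efficient policy can recover essentially none of it.

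We make three contributions. (1) We give a one-step look-ahead policy with a closed-form index, and prove a finite-budget comparison with the DP optimum for every Gaussian prior (Theorem \ref{thm:upper}). Its overhead is governed by $R$ and by the expected largest deviation of a logit from its mean. (2) We prove a hardness result with the same constant in the exponent (Theorem \ref{thm:lower}). (3) We note that the positive result also covers ranking from pairwise comparisons and Bayesian active logistic regression.

Section \ref{sec:model} describes the model, and Section \ref{sec:mdp} the optimal policy. Section \ref{sec:policy} presents the approximate policy, and Section \ref{sec:hard} the hardness result. Extensions and related work are in Sections \ref{sec:ext} and \ref{sec:related}, and Section \ref{sec:concl} concludes. The proofs are in the appendix.

\section{Binary Labeling with Contextual Information}\label{sec:model}

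We use the model of \cite[Section 6.1]{CLZ}. Instance $i\in\{1,\dots,K\}$ has a known feature vector $x_i\in\mathbb{R}^p$ and a logit $f_i=\langle w,x_i\rangle$. The vector $w$ has a known Gaussian prior, possibly degenerate. Hence $f=(f_1,\dots,f_K)\sim N(m^0,\Sigma^0)$ with known $m^0$ and $\Sigma^0$. The soft label of instance $i$ is $\sigma(f_i)$, where $\sigma(x)=1/(1+e^{-x})$. The true label $Z_i$ is $1$ if $f_i\ge0$ and $-1$ otherwise.

One unit of budget buys one label for an instance of our choice. For instance $j$, this label is $1$ with probability $\sigma(f_j)$ and $-1$ otherwise. Labels are independent given $f$, and an instance may be labeled any number of times.

\begin{assumption}\label{as:R}
We are given numbers $R>0$ and $\omega$ such that $\Sigma^0_{ii}\le R^2$ for all $i$, and $\E\max_i|f_i-m^0_i|\le\omega$.
\end{assumption}

By the Gaussian maximal inequality and Cauchy--Schwarz, one may always take
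\begin{equation}\label{eq:omega}
\omega=R\min\bigl\{\sqrt{2\ln(2K)},\sqrt p\bigr\}.
\end{equation}
Nothing is assumed about the prior means or the correlations.

\subsection{Why looking ahead can pay}\label{sec:toy}

An informal example explains the order of \eqref{eq:threshold}. Let $g,h_1,\dots,h_d$ be independent standard normal weights. Most instances have a logit that is a tiny multiple of $g$. The task is therefore to learn the sign of $g$, and labeling these instances directly is useless. There are also $d$ instances with logits $h_1,\dots,h_d$. Finally, for every $s\in\{-1,1\}^d$ there is an instance with logit
\[
g+\langle s,h\rangle/\sqrt d-A,\qquad A=\sqrt{2d/\pi}.
\]
For a fixed $s$, a positive label has probability at most $e^{1-A}$. However, $\mathrm{poly}(d)$ labels suffice to estimate $h$, and the instance with $s=\mathrm{sign}(h)$ has a logit of order one. Labels that say nothing about $g$ can thus reduce the cost of learning $g$ by a factor $e^{\Theta(\sqrt d)}$, while $\ln K=\Theta(d)$.

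\section{Bayesian MDP and Optimal Policy}\label{sec:mdp}

A policy $\pi$ with budget $T$ chooses instances sequentially, possibly at random, and buys at most $T$ labels on every sample path. It then outputs estimates $\widehat Z_i$. We write
\[
\Err(\pi)=\frac1K\sum_{i=1}^K\Pr(\widehat Z_i\ne Z_i),\qquad \OPT(T)=\inf_{\pi\text{ with budget }T}\Err(\pi),
\]
where probabilities include the draw of $f$ from the prior. The value of the MDP in \cite{CLZ} is $K(1-\OPT(T))$. The state of the MDP consists of the counts of positive and negative labels of each instance, and backward induction on these counts attains $\OPT(T)$. Our benchmark uses the exact logistic posterior, with no Laplace or variational approximation.

We compare a policy with budget $\Lambda T$ against $\OPT(T)$, and call $\Lambda$ its \emph{overhead}. DP has overhead $1$, so any overhead that is necessary is a cost of efficient computation.

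\section{An Approximate Policy}\label{sec:policy}

The policy converts groups of binary labels into Gaussian observations, which keeps the posterior Gaussian. It then chooses each observation greedily by its gain per unit price. Throughout, $\phi$ and $\Phi$ denote the standard normal density and distribution function.

\subsection{From Binary Labels to Gaussian Scores}

Fix an instance $j$ and an integer $k\ge9$. Simulate a Poisson process of rate one, and buy a label for $j$ at each arrival, until $k$ labels of each sign have been seen. Let $t_+$ and $t_-$ be the arrival times of the $k$-th positive and the $k$-th negative label. We call $\ln(t_-/t_+)$ the \emph{raw score}.

\begin{proposition}\label{prop:score}
The following hold for every value of $f_j$.
\begin{enumerate}
\item The raw score equals $f_j+\xi$, where the law of $\xi$ depends only on $k$, $\E\xi=0$ and $\E\xi^2\le2/(k-1)$.
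\item The number of labels bought has mean at most $4ke^{|f_j|}$. It exceeds $9ke^{|f_j|}$ with probability at most $2e^{-k}$.
\item There is an explicit distribution, depending only on $k$, such that adding an independent draw from it to the raw score gives a variable within total variation distance $2e^{-k/6}$ of $N(f_j,1)$.
\end{enumerate}
\end{proposition}

We call the variable in part 3 the \emph{score}. If $f\sim N(m,\Sigma)$ and we observe $Y\sim N(f_j,1)$, then the \emph{state} $S=(m,\Sigma)$ changes to $S'=(m',\Sigma')$, where
\begin{equation}\label{eq:update}
m'=m+\frac{Y-m_j}{1+\Sigma_{jj}}\,\Sigma_{\cdot j},\qquad
\Sigma'=\Sigma-\frac{\Sigma_{\cdot j}\Sigma_{j\cdot}}{1+\Sigma_{jj}}.
\end{equation}

\subsection{Isoperimetric Knowledge Gradient}

For a state $S$, let $z_i=|m_i|/\sqrt{\Sigma_{ii}}$ and $q_i=\Phi(-z_i)$. Instances with $\Sigma_{ii}=0$ have known labels and contribute zero to all sums over $i$ below. Define
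\[
Q(S)=\frac1K\sum_iq_i,\qquad U(S)=\frac1K\sum_i\phi(z_i).
\]
Here $Q(S)$ is the error rate of the Bayes decision in state $S$. The knowledge gradient is greedy for $Q$. Our policy is greedy for $U$, which applies the Gaussian isoperimetric function $\phi\circ\Phi^{-1}$ to each error probability. The one-step gain in $U$ has a closed form.

\begin{proposition}\label{prop:gain}
Under the update \eqref{eq:update}, $U(S)-\E\,U(S')=G_j(S)$, where
\[
G_j(S)=\frac1K\sum_i\phi(z_i)\Bigl(1-\sqrt{1-\rho_{ij}^2}\Bigr),\qquad
\rho_{ij}^2=\frac{\Sigma_{ij}^2}{\Sigma_{ii}(1+\Sigma_{jj})}.
\]
\end{proposition}

In view of Proposition \ref{prop:score}, we give a score of instance $j$ the nominal \emph{price} $c_j(S)=e^{|m_j|}$. Given a reference budget $T$ and tolerances $\varepsilon,\delta$, we set
\begin{equation}\label{eq:params}
\begin{gathered}
\zeta=\sqrt{2\ln(1/\delta)},\qquad F=\omega+R\zeta,\qquad W=16\varepsilon^{-3}(1+R^2)(\zeta+4)^2\,e^FT,\\
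B=2W\lceil\log_2(1/\delta)\rceil,\qquad k=\lceil6\ln(4B/\delta)\rceil,\qquad \Lambda=9k\,e^{R^2+R\zeta}B/T.
\end{gathered}
\end{equation}
The policy is given in Algorithm \ref{alg}.

\begin{algorithm}[t]
\caption{Isoperimetric Knowledge Gradient}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} The prior $S^0=(m^0,\Sigma^0)$ and the parameters in \eqref{eq:params}.
\FOR{$t=0,1,2,\dots$}
\STATE Among the instances with $c_j(S^t)\le W$, select $j_t$ to maximize $G_j(S^t)/c_j(S^t)$.
\STATE Stop if there is no such instance, or if $\sum_{s=0}^tc_{j_s}(S^s)>B$.
\STATE Obtain a score $Y_t$ of instance $j_t$. Stop at once if another label would bring the total above $\Lambda T$.
\STATE Compute $S^{t+1}$ from $S^t$, $j_t$ and $Y_t$ by \eqref{eq:update}.
\ENDFOR
\STATE {\bfseries Output:} $\widehat Z_i=1$ if $m_i\ge0$ in the last state, and $\widehat Z_i=-1$ otherwise.
\end{algorithmic}
\end{algorithm}

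\begin{theorem}\label{thm:upper}
Under Assumption \ref{as:R}, let $T\ge1$, $0<\varepsilon\le1/6$ and $0<\delta\le1/2$. Algorithm \ref{alg} buys at most $\Lambda T$ labels on every sample path, and its error rate is at most
\[
(1+6\varepsilon)\,\OPT(T)+7\delta.
\]
For an absolute constant $C$, its overhead satisfies
\[
\Lambda\le\frac{C(1+R^2)\ln^2(1/\delta)}{\varepsilon^3}\Bigl(\ln\frac{T}{\varepsilon\delta}+\omega+R^2\Bigr)\exp\Bigl(\omega+2R\sqrt{2\ln(1/\delta)}+R^2\Bigr).
\]
\end{theorem}

Substituting \eqref{eq:omega} gives the upper bound in \eqref{eq:threshold}.

\begin{corollary}\label{cor:upper}
Let $R=R_0(\ln K)^\kappa$ for constants $R_0>0$ and $0\le\kappa<1/2$. Let $T\le K^{O(1)}$ and $\varepsilon=1/\ln K$. If $\delta=K^{-o(1)}$, then $\Lambda\le\exp((1+o(1))R\sqrt{2\ln K})$. If $\delta=K^{-O(1)}$, then $\Lambda\le\exp(O(R\sqrt{\ln K}))=K^{o(1)}$.
\end{corollary}

The main step in the proof bounds what any adaptive policy can gain from a given state. We state it for general response distributions, because we apply it to a modification of the logistic model.

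\begin{proposition}\label{prop:look}
Let $f\sim N(m,\Sigma)$. Suppose that a query to instance $j$ returns an independent draw from $P_j(\cdot\mid f_j)$, where
\[
\KL\bigl(P_j(\cdot\mid x)\,\|\,P_j(\cdot\mid x')\bigr)\le\lambda_j(x-x')^2/2\quad\text{for all }x,x'.
\]
Consider a policy with a finite budget that queries instance $j$ an expected $\nu_j$ times. For $0<\varepsilon<1$ and every $i$ with $\Sigma_{ii}>0$,
\[
\Pr(\widehat Z_i\ne Z_i)\ \ge\ (1-\varepsilon)q_i-\frac{8(z_i+4)\phi(z_i)}{\varepsilon^2}\sum_j\nu_j\lambda_j\frac{\Sigma_{ij}^2}{\Sigma_{ii}}.
\]
\end{proposition}

The subtracted term is linear in the expected allocation, and it carries the small factor $\phi(z_i)$. Consequently, if some policy with $T$ labels has a much smaller error than $Q(S)$, then some single score has a large index. The potential $U$ therefore falls geometrically in expectation until the error is close to $\OPT(T)$.

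\subsection{Discussions}

Algorithm \ref{alg} has at most $B$ stages. Apart from the labels it buys, a stage takes $O(K^2)$ operations and one draw of the noise in Proposition \ref{prop:score}. The draw uses rejection sampling, with an acceptance probability given by a one-dimensional Gaussian integral that is needed only to inverse-polynomial accuracy. As in \cite{LBP}, we count operations on real numbers. For $R=O(\sqrt{\ln K})$ and $\omega$ as in \eqref{eq:omega}, the running time is polynomial in $K$, $p$, $T$, $1/\varepsilon$ and $1/\delta$.

The index is related to Opt-KG. For small $|\rho_{ij}|$, a favorable score changes $q_i$ by about $\phi(z_i)|\rho_{ij}|$, even when it has almost no chance of reversing the decision. Opt-KG rewards this movement. The index $G_j$ also rewards it, through the term $\phi(z_i)\rho_{ij}^2/2$. These terms are nonnegative, so the effects of one label on different instances cannot cancel.

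By \eqref{eq:omega}, the overhead does not depend on $K$ when $R$, $p$, $T$ and the tolerances are fixed. We have not tried to optimize the constants in \eqref{eq:params}.

\section{Hardness of Approximation}\label{sec:hard}

Algorithm \ref{alg} makes no attempt to search for unusually informative instances, and the factor $e^\omega$ is what it pays for this. The next theorem shows that no efficient policy does essentially better in the worst case.

\begin{theorem}\label{thm:lower}
Fix $R_0>0$, $0\le\kappa<1/2$, $0<\gamma<1$ and $0<\alpha<1/4$. Put
\[
R=R_0(\ln K)^\kappa,\qquad\Lambda_\gamma=\exp\bigl((1-\gamma)R\sqrt{2\ln K}\bigr).
\]
Consider problems with rational data, $p\le K$, $T\le K$ and $\max_i\Sigma^0_{ii}\le R^2$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$, no randomized polynomial-time algorithm distinguishes
\[
\OPT(T)\le\alpha\qquad\text{from}\qquad\OPT(\Lambda_\gamma T)\ge\tfrac12-\alpha.
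\]
\end{theorem}

\begin{corollary}\label{cor:lower}
Under the same hypotheses, no polynomial-time policy with overhead $\Lambda_\gamma$ has error rate at most $1/2-2\alpha$ on all such problems with $\OPT(T)\le\alpha$.
\end{corollary}

Indeed, simulating such a policy on $O(\alpha^{-2})$ draws from the prior would distinguish the two cases. Corollaries \ref{cor:upper} and \ref{cor:lower} together give \eqref{eq:threshold}.

The proof reduces from Label Cover and uses the mechanism of Section \ref{sec:toy} twice. Each possible value of a vertex has an array of weights that is expensive to learn. Knowing it makes one block of a second array cheap to learn, for each constraint on that vertex. Knowing all blocks of a second array makes a target cheap to learn. A satisfying assignment lets a policy reuse a few first arrays for all targets.

The second arrays are private to their constraints. This matters because otherwise the cheap labels for one target would reveal weights that help with other targets.

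\section{Extensions}\label{sec:ext}

\subsection{Ranking from Pairwise Comparisons}

Suppose that $n$ objects have a Gaussian vector of qualities $w$, and that workers compare pairs according to the Bradley--Terry model. Take one instance for each pair $\{a,b\}$, with logit $w_a-w_b$. The output of Algorithm \ref{alg} then orders the objects by their mean qualities in the last state. With ties broken consistently, its error rate is the expected normalized Kendall distance to the true order. For bounded prior variances and $T\le n^{O(1)}$, it matches the optimal adaptive comparison policy, in the sense of Theorem \ref{thm:upper}, with overhead $n^{o(1)}$.

\subsection{Weighted Errors and a Separate Test Set}

The proof of Theorem \ref{thm:upper} uses the weights $1/K$ only as a probability vector. It remains valid if $\Err$, $Q$, $U$ and $G_j$ use any other probability vector. It also remains valid if both policies may label only a given subset of the instances, with the maximization in Algorithm \ref{alg} restricted to that subset. This covers Bayesian pool-based active logistic regression with repeatable queries, where the loss is disagreement with the true classifier on a given test set.

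\section{Related Works}\label{sec:related}

For independent instances, Hu and Frazier \cite{HF} bounded the optimal value by Lagrangian relaxation and derived an index policy. Khetan and Oh \cite{KO} determined the order of the budget needed in a model with varying difficulties and reliabilities. Ouhamma et al.\ \cite{ODGP} compared index policies for thresholding bandits with a non-adaptive oracle. In these models the instances do not share features.

For correlated Gaussian beliefs, one-step policies include the knowledge gradient of \cite{FPD} and the stepwise uncertainty reduction strategies of \cite{BGLPV}, whose consistency is studied in \cite{BBG}. Our index belongs to this family. Mussmann \cite{M} bounded the approximation ratio of greedy selection for the squared-error risk in Bayesian linear regression.

The closest guarantees against an optimal adaptive policy come from active learning. Golovin, Krause and Ray \cite{GKR} and Chen, Hassani and Krause \cite{CHK} treat an explicitly listed finite set of hypotheses. Discretizing a Gaussian prior makes this set exponentially large in $p$, and their ratios then grow at least linearly in $p$. The main theorem of \cite{CHK} also requires a noise rate that does not depend on the hypothesis, which excludes the effect studied here. For logistic regression with a worst-case $\ell_2$ objective, Zhou, Price and Nguyen \cite{ZPN} use $p^2\,\mathrm{poly}(T)$ labels, up to logarithms, where $T$ is the optimal number at a constant-factor better accuracy. Their objective differs from ours, and their dependence on the size of the logits is only polylogarithmic. We know of no earlier matching upper and lower bounds for the contextual MDP.

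Several of our tools are borrowed. Poisson waiting times were used by Huber \cite{H} to obtain an estimate whose error law does not depend on the parameter. The conversion to Gaussian noise follows the signed-kernel and rejection method of Lou, Bresler and Pananjady \cite{LBP}. The potential $\phi\circ\Phi^{-1}$ is familiar from Bobkov's inequality \cite{Bob}. The shift along a regression direction in Proposition \ref{prop:look} is in the spirit of the van Trees inequality \cite{GL}. In the reduction, constraints with many participants follow Feige \cite{F}, and random sparsification of Label Cover appears in \cite{DKR}.

\section{Conclusions and Future Works}\label{sec:concl}

We have located the polynomial-time approximation threshold of contextual budget allocation, including the constant in its exponent, under a standard complexity assumption. The result concerns binary labels, homogeneous workers, a known Gaussian prior, and logit standard deviations at most $R_0(\ln K)^\kappa$ with $\kappa<1/2$.

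Three questions remain open. First, the hard problems have prior means of order $R\sqrt{\ln K}$, so centered priors may admit a smaller overhead. Second, when the additive tolerance $\delta$ is polynomially small, our bounds agree only up to a constant factor in the exponent. Third, we have not treated multi-class labels or workers of unknown reliability.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{theorem}{0}

We use the following standard facts.
\begin{itemize}
\item For $z\ge0$ and $q=\Phi(-z)$,
\begin{equation}\label{eq:mills}
q\le e^{-z^2/2},\qquad zq\le\phi(z),\qquad q\le\sqrt{\pi/2}\,\phi(z),\qquad\frac{\phi(z)}q\le\frac{z+\sqrt{z^2+4}}2\le z+1.
\end{equation}
The last bound is due to Birnbaum \cite{Bir}.
\item \emph{Gaussian concentration} \cite{BLM}: an $R$-Lipschitz function of a standard normal vector exceeds its mean by more than $Rx$ with probability at most $e^{-x^2/2}$.
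\item \emph{Harris's inequality} \cite{BLM}: if $a$ is a coordinatewise nondecreasing and $b$ a coordinatewise nonincreasing function of independent real variables, both nonnegative and integrable, then $\E[ab]\le\E a\,\E b$.
\end{itemize}

\section*{Proof of Proposition \ref{prop:score}}

\emph{Part 1.} Let $\theta=\sigma(f_j)$. The positive and negative arrivals form independent Poisson processes of rates $\theta$ and $1-\theta$. Hence $\theta t_+$ and $(1-\theta)t_-$ are independent $\mathrm{Gamma}(k,1)$ variables. The raw score is $f_j+\xi$, where $\xi$ is the logarithm of the ratio of these two variables. By the product formula for the gamma function,
\[
\E e^{\mathrm{i}t\xi}=\frac{|\Gamma(k+\mathrm{i}t)|^2}{\Gamma(k)^2}=\frac1{\Pi(t)},\qquad\Pi(t)=\prod_{n\ge k}\Bigl(1+\frac{t^2}{n^2}\Bigr).
\]
Thus $\E\xi=0$ and $\E\xi^2=2\sum_{n\ge k}n^{-2}\le2/(k-1)$.

\emph{Part 2.} The mean number of labels is at most $k/\theta+k/(1-\theta)\le4ke^{|f_j|}$. Each sign has probability at least $e^{-|f_j|}/2$, so its expected count among the first $\lceil8ke^{|f_j|}\rceil$ labels is at least $4k$. By the Chernoff bound, this count is below $k$ with probability at most $e^{-9k/8}$. A union bound over the two signs gives the claim.

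\emph{Part 3.} Let $a=1/(k-1)\le1/8$. The function $\Pi$ is entire, and $|\Pi(t)-1|\le e^{a|t|^2}-1$ for complex $t$. Define the real function
\[
\psi(x)=\frac1{2\pi}\int_{\mathbb R}e^{-\mathrm{i}tx-t^2/2}\,\Pi(t)\,dt=\phi(x)\,\E\,\Pi(V-\mathrm{i}x),\qquad V\sim N(0,1).
\]
The second equality follows by moving the contour to $\mathbb R-\mathrm{i}x$. Since $\E e^{aV^2}\le\sqrt{4/3}$,
\begin{equation}\label{eq:psi}
|\psi(x)/\phi(x)-1|\le\sqrt{4/3}\;e^{ax^2}-1.
\end{equation}
In particular $\psi$ is integrable, and its Fourier transform is $e^{-t^2/2}\Pi(t)$. Hence $\int\psi=1$, and the convolution of $\psi$ with the law of $\xi$ is $\phi$.

On $I=\{x:x^2\le(k-1)/2\}$ the right side of \eqref{eq:psi} is below $1$, so $0<\psi<2\phi$ there. Everywhere, $|\psi|$ is at most $4/3$ times the density of $N(0,4/3)$. Therefore
\[
\Delta:=\int_{I^c}|\psi|\le\tfrac43e^{-3(k-1)/16}\le2e^{-k/6}.
\]
Let $\tilde\psi$ be the probability density proportional to $\psi\mathbf 1_I$. It can be sampled by proposing $x\sim N(0,1)$ and accepting with probability $\mathbf 1_I(x)\psi(x)/(2\phi(x))$. We have $\|\tilde\psi-\psi\|_1=|1-\int_I\psi|+\Delta\le2\Delta$. Convolution with the law of $\xi$ does not increase this norm. So $\xi$ plus an independent draw from $\tilde\psi$ is within total variation distance $\Delta$ of $N(0,1)$.

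\section*{Proof of Proposition \ref{prop:gain}}

By \eqref{eq:update}, $\Sigma'_{ii}=(1-\rho_{ij}^2)\Sigma_{ii}$ and $m'_i\sim N(m_i,\rho_{ij}^2\Sigma_{ii})$. The quantity $\phi(z_i')/\sqrt{\Sigma'_{ii}}$ is the density of $N(m'_i,\Sigma'_{ii})$ at zero. Its average over $m_i'$ is the density of $N(m_i,\Sigma_{ii})$ at zero, which is $\phi(z_i)/\sqrt{\Sigma_{ii}}$. Thus $\E\phi(z_i')=\phi(z_i)\sqrt{1-\rho_{ij}^2}$, and we average over $i$.

\section*{Proof of Proposition \ref{prop:look}}

By symmetry assume $m_i\le0$. Write $z=z_i$, $q=q_i$ and $a=z^2+3$. Put
\[
u=(f_i-m_i)/\sqrt{\Sigma_{ii}},\qquad b_j=\Sigma_{ij}/\sqrt{\Sigma_{ii}}.
\]
Then $u\sim N(0,1)$, and $Z_i=1$ exactly when $u\ge z$. Moreover $f=m+bu+f^\perp$ with $f^\perp$ independent of $u$.

Let $h=\varepsilon^2/(4a)$. \emph{Interrupt} the policy just before any query that would bring the running sum of the numbers $\lambda_{j_t}b_{j_t}^2$ above $h$. Let $\mathbb P_x$ be the law, given $u=x$, of the resulting transcript, including either the interruption or the final output. Applying the chain rule for fixed $f^\perp$, and then convexity, gives
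\begin{equation}\label{eq:kl}
\KL(\mathbb P_x\|\mathbb P_{x'})\le h(x-x')^2/2.
\end{equation}
Define
\[
\alpha(x)=\mathbb P_x(\text{interrupted}),\qquad\beta(x)=\mathbb P_x(\text{not interrupted and }\widehat Z_i=1).
\]
Let $u_+$ and $u_-$ have the laws of $u$ given $u\ge z$ and given $u<z$, with $u,u_+,u_-$ independent. We count only errors made without interruption. Since $q\le1-q$,
\begin{equation}\label{eq:errsplit}
\Pr(\widehat Z_i\ne Z_i)\ge q\,\E[1-\alpha(u_+)-\beta(u_+)]+(1-q)\,\E\beta(u_-)
\ge q\bigl(1-\E\alpha(u_+)-\E[\beta(u_+)-\beta(u_-)]\bigr).
\end{equation}

By \eqref{eq:mills},
\[
\E(u_+-u_-)=\frac{\phi(z)}q+\frac{\phi(z)}{1-q}\le z+2\le2\sqrt a,\qquad
\E(u_+-u)^2=2+\frac{z\phi(z)}q\le a.
\]
Pinsker's inequality and \eqref{eq:kl} give $|\beta(x)-\beta(x')|\le\sqrt h\,|x-x'|/2$. Hence
\[
\E[\beta(u_+)-\beta(u_-)]\le\sqrt{ha}=\varepsilon/2.
\]
The squared Hellinger distance is at most the KL divergence, so $(\sqrt{\alpha(x)}-\sqrt{\alpha(x')})^2\le h(x-x')^2/2$. It follows that $\alpha(x)\le2\alpha(x')+h(x-x')^2$. Take $x=u_+$ and $x'=u$, and bound the probability of interruption by Markov's inequality:
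\[
\E\alpha(u_+)\le2\,\E\alpha(u)+ha\le\frac2h\sum_j\nu_j\lambda_jb_j^2+\frac{\varepsilon^2}4.
\]
Substituting into \eqref{eq:errsplit} gives the lower bound $(1-\varepsilon)q-8\varepsilon^{-2}aq\sum_j\nu_j\lambda_jb_j^2$. Finally, $aq\le(z+4)\phi(z)$ by \eqref{eq:mills}.

\section*{Proof of Theorem \ref{thm:upper}}

The bound on the number of labels holds by construction, and the bound on $\Lambda$ follows from \eqref{eq:params}. It remains to bound the error.

Fix any policy $\pi$ with budget $T$ in the logistic model. Let $\ell(f)\in[0,1]$ be its expected error rate when the logits are $f$, so that $\E\ell(f)=\Err(\pi)$. For a state $S=(m,\Sigma)$, write $\E_S$ for expectation under $f\sim N(m,\Sigma)$. Call $j$ \emph{affordable} if $c_j(S)\le W$. Let $g(S)$ be the largest value of $G_j(S)/c_j(S)$ over affordable $j$, or zero if there is none.

\begin{lemma}\label{lem:key}
Let $D=16\varepsilon^{-2}(1+R^2)(\zeta+4)e^FT$. Every state with $\Sigma\preceq\Sigma^0$ satisfies
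\[
(1-2\varepsilon)Q(S)\le\E_S\ell(f)+2\delta+Dg(S).
\]
\end{lemma}

\noindent\textbf{Proof.}
Consider a modified response model. An affordable instance $j$ returns a logistic label whose logit is $f_j$ clipped to $[m_j-F,m_j+F]$. Any other instance $j$ always returns the sign of $m_j$. Let $\tilde\ell(f)$ be the error rate of $\pi$ in this model.

We first compare the two models on the set $\mathcal X=\{f:\max_j|f_j-m_j|\le F\}$. Since $\Sigma\preceq\Sigma^0$, Jensen's inequality gives $\E_S\max_j|f_j-m_j|\le\omega$. By Gaussian concentration, $\mathcal X$ has probability at least $1-\delta$. For $f\in\mathcal X$ the models agree on affordable instances. For any other instance, a true label differs from the sign of $m_j$ with probability at most $e^{F-|m_j|}\le e^F/W\le\varepsilon/T$. So every transcript has true probability at least $(1-\varepsilon/T)^T\ge1-\varepsilon$ times its modified probability. Thus $\ell\ge(1-\varepsilon)\tilde\ell$ on $\mathcal X$, and
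\begin{equation}\label{eq:mod}
\E_S\ell\ge(1-\varepsilon)(\E_S\tilde\ell-\delta).
\end{equation}

The KL divergence between labels with logits $y$ and $y'$ is at most $(y-y')^2/2$ times the maximum of $\sigma'$ between them. Also $\sigma'(y)\le e^{-|y|}$, and clipping is $1$-Lipschitz. Hence Proposition \ref{prop:look} applies to the modified model, with $\lambda_j=e^F/c_j(S)$ for affordable $j$ and $\lambda_j=0$ otherwise. Since $1-\sqrt{1-x}\ge x/2$, every affordable $j$ satisfies
\[
\frac{\lambda_j}K\sum_i\phi(z_i)\frac{\Sigma_{ij}^2}{\Sigma_{ii}}\le2(1+R^2)\lambda_jG_j(S)\le2(1+R^2)e^Fg(S).
\]
Apply the proposition to the instances with $z_i\le\zeta$. The others have $q_i\le\delta$. As $\sum_j\nu_j\le T$, we obtain
\[
\E_S\tilde\ell\ge(1-\varepsilon)Q(S)-\delta-Dg(S).
\]
Together with \eqref{eq:mod}, this proves the lemma. \hfill$\square$

\medskip
The \emph{ideal process} is Algorithm \ref{alg} run with exact $N(f_{j_t},1)$ scores and no limit on the number of labels. In this process $S^t$ is the exact posterior given the scores, and $\Sigma^t\preceq\Sigma^0$.

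\begin{lemma}\label{lem:ideal}
The ideal process has error rate at most $(\Err(\pi)+2\delta)/(1-3\varepsilon)$.
\end{lemma}

\noindent\textbf{Proof.}
Continue the process forever, ignoring the limit $B$. If no instance is affordable, insert idle stages of price $1$ that leave the state unchanged. Let $c^t\in[1,W]$ be the price of stage $t$, which is determined by $S^t$. Then
\[
\tau(x)=\min\{t:c^0+\dots+c^t>x\}
\]
is a bounded stopping time for each $x\ge0$. Let $\bar Q(x)$, $\bar U(x)$ and $\bar g(x)$ be the expectations of $Q$, $U$ and $g$ at the state $S^{\tau(x)}$. The error rate that we must bound is $\bar Q(B)$.

Posterior probabilities are martingales and $\min(x,1-x)$ is concave, so $\bar Q$ is nonincreasing. By Proposition \ref{prop:gain}, $U(S^t)+\sum_{s<t}c^sg(S^s)$ is a martingale, so $\bar U$ is nonincreasing too.

If $x\le y\le x+W$, then $\tau(x)\le\tau(y)<\tau(x+2W)$, because prices are at most $W$. The set $\{y:\tau(y)=t\}$ has length $c^t$. Therefore
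\begin{equation}\label{eq:descent}
\bar U(x)-\bar U(x+2W)=\E\sum_{t=\tau(x)}^{\tau(x+2W)-1}c^tg(S^t)\ge\int_x^{x+W}\bar g(y)\,dy.
\end{equation}

Suppose, for a contradiction, that $(1-3\varepsilon)\bar Q(B)>\Err(\pi)+2\delta$. The same inequality then holds for $\bar Q(y)$ at every $y\le B$. Take expectations in Lemma \ref{lem:key} at the state $S^{\tau(y)}$. By the tower property, its term $\E_S\ell$ averages to $\Err(\pi)$. Hence
\[
D\bar g(y)\ge\varepsilon\bar Q(y).
\]
Splitting the instances at $z_i=\zeta$ and using \eqref{eq:mills} gives $U(S)\le(\zeta+1)Q(S)+\delta$. As $\bar Q(y)>\delta$, we get $\bar U(y)\le(\zeta+2)\bar Q(y)$. Since $W\ge D(\zeta+2)/\varepsilon$, it follows that $\bar g(y)\ge\bar U(y)/W$ for all $y\le B$.

Now \eqref{eq:descent} yields $\bar U(x+2W)\le\bar U(x)/2$ whenever $x+2W\le B$. Thus $\bar U(B)\le\delta\phi(0)$, and \eqref{eq:mills} gives $\bar Q(B)\le\delta/2$. This contradicts the supposition. \hfill$\square$

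\medskip
We now couple the ideal process with the actual one. At each ideal stage, run the procedure of Proposition \ref{prop:score} on $j_t$. Given $f$ and the past, couple its score maximally with the exact Gaussian score. Call the stage \emph{faulty} if the two scores differ, or if the procedure buys more than $9ke^{|f_{j_t}|}$ labels. There are at most $B$ stages, so some stage is faulty with probability at most $4Be^{-k/6}\le\delta$.

If no stage is faulty, the total number of labels is at most $9kB\,V$, where
\[
V=\sum_t\frac{c^t}B\,e^{|f_{j_t}-m^t_{j_t}|}
\]
and the sum is over the executed stages. The weights $c^t/B$ sum to at most $1$, and each is determined before its stage. Given the earlier ideal scores, $f_{j_t}-m^t_{j_t}$ is a centered normal variable with variance at most $R^2$. For $r=1+\zeta/R$, Jensen's inequality therefore gives $\E V^r\le2e^{r^2R^2/2}$. By Markov's inequality,
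\[
\Pr\bigl(V>e^{R^2+R\zeta}\bigr)=\Pr\bigl(V^r>e^{r^2R^2}\bigr)\le2e^{-r^2R^2/2}\le2\delta.
\]
So with probability at least $1-3\delta$, Algorithm \ref{alg} stays within $\Lambda T$ labels and has the same output as the ideal process. For $\varepsilon\le1/6$ we have $1/(1-3\varepsilon)\le1+6\varepsilon\le2$. By Lemma \ref{lem:ideal}, the error rate is at most $(1+6\varepsilon)\Err(\pi)+7\delta$. Taking the infimum over $\pi$ proves the theorem.

\section*{Proof of Theorem \ref{thm:lower}}

We use the following standard consequence of the PCP theorem \cite{ALMSS} and parallel repetition \cite{Raz}, applied to the regular formulas of \cite{F}.

\begin{theorem}[Label Cover]\label{thm:lc}
There are an integer $c_0$ and a constant $c_1>0$ with the following property. Given a 3SAT formula of size $n\ge2$ and an integer $r\ge1$, one can construct in time $n^{O(r)}$ a biregular bipartite graph on $(\calU,\calV)$, alphabets $\calA$ and $\calB$, and a map $\pi_{uv}:\calA\to\calB$ for each edge. The four sets have size at most $N=n^{c_0r}$. If the formula is satisfiable, then some assignments $a:\calU\to\calA$ and $b:\calV\to\calB$ satisfy $\pi_{uv}(a(u))=b(v)$ on every edge. Otherwise, any assignments satisfy at most a fraction $e^{-c_1r}$ of the edges.
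\end{theorem}

All asymptotic notation below refers to $n\to\infty$, and $n$ is assumed large.

\subsection*{Parameters}

Let $\beta=\gamma/12$ and $h=\lceil1/\beta\rceil$. Let $\mu_L$ be the expected maximum of $L$ independent standard normal variables. It is classical that $\mu_L\le\sqrt{2\ln L}$ and that the ratio of the two tends to $1$. Fix $L\ge2$ with $\mu_L\ge(1-\beta)\sqrt{2\ln L}$, and fix a rational $\eta\in(0,\beta R_0]$. For a large constant $C$, set
\[
r=\bigl\lceil(\ln n)^{3/(1-2\kappa)}\bigr\rceil,\qquad d=h\lceil C\ln N\rceil,\qquad K=L^dN^5.
\]
This determines $R$. Choose a rational $\lambda$ with $(1-2\beta)R\le\lambda\sqrt d\le(1-\beta)R$, and an integer $A$ with $|A-\lambda d\mu_L|\le1$.

Since $\ln K=d\ln L+5\ln N$, we can fix $C$ so large that
\begin{equation}\label{eq:A}
A\ge(1-4\beta)R\sqrt{2\ln K},\qquad R\sqrt{10\ln N}\le\beta A.
\end{equation}
We have $\ln K=\Theta(d)=\Theta(r\ln n)$ and $A=\Theta((\ln K)^{1/2+\kappa})$. Hence
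\begin{equation}\label{eq:orders}
R^2=o(A),\qquad R^2=o(d),\qquad d=O(A^2),\qquad A=o(r).
\end{equation}
In particular $e^A=N^{o(1)}$. Choose integers $M$ and $T$ with
\[
e^A|\calU|\le M\le2e^A|\calU|,\qquad e^{\beta A}M\le T\le2e^{\beta A}M.
\]
Then $M\le N^2$. By \eqref{eq:A} and $\gamma=12\beta$, we have $\Lambda_\gamma\le e^{(1-8\beta)A}$. Therefore
\begin{equation}\label{eq:budget}
T\le\Lambda_\gamma T\le2Me^{(1-7\beta)A}\le K.
\end{equation}

\subsection*{A Sparse System of Constraints}

Draw $M$ independent \emph{stars} $\chi=(v;u_1,\dots,u_h)$. Here $v$ is uniform in $\calV$, and the $u_i$ are independent uniform neighbors of $v$. Repeated stars are treated as distinct. A \emph{key} is a pair $(u,a)\in\calU\times\calA$. A set $X$ of keys \emph{links} the star $\chi$ if, for some positions $i\ne i'$, it contains keys $(u_i,a)$ and $(u_{i'},a')$ with $\pi_{u_iv}(a)=\pi_{u_{i'}v}(a')$.

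\begin{lemma}\label{lem:sparse}
If the formula is unsatisfiable, then with probability $1-o(1)$ every set of at most $Me^{-\beta A}$ keys links at most $M/A$ stars.
\end{lemma}

\noindent\textbf{Proof.}
Fix such a set $X$, and let $X_u=\{a:(u,a)\in X\}$. Since $|X|\le2e^A|\calU|$, at most a fraction $2e^{-A}$ of the vertices have $|X_u|>e^{2A}$. By biregularity, a random star contains such a vertex with probability at most $2he^{-A}$. Empty the lists of these vertices.

Now assign to each $u$ a uniform element of $X_u$. For each $v$, independently draw a uniform neighbor $u'$ and a uniform $a'\in X_{u'}$, and assign $\pi_{u'v}(a')$ to $v$. Use arbitrary values when a list is empty. The expected fraction of satisfied edges is at least $e^{-4A}$ times the probability that the remaining keys link a random star at two given positions. By Theorem \ref{thm:lc} and \eqref{eq:orders}, $X$ links a random star with probability at most
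\[
2he^{-A}+h^2e^{4A-c_1r}\le1/(2A).
\]
By Hoeffding's inequality, $X$ links more than $M/A$ stars with probability at most $\exp(-M/(2A^2))$. The number of sets $X$ is at most $(N^2+1)^{Me^{-\beta A}}=\exp(o(M/A^2))$. Since $M/A^2\to\infty$, a union bound finishes the proof. \hfill$\square$

\subsection*{The Labeling Problem}

The weight vector has one coordinate fixed at $1$, which supplies the intercepts. Its other coordinates are independent standard normal variables, arranged as follows:
\begin{itemize}
\item a $d\times L$ array $H^{u,a}$ for each key $(u,a)$;
\item a $d\times L$ array $J^{\chi,b}$ for each star $\chi$ and each $b\in\calB$, with its rows divided into $h$ equal \emph{blocks};
\item a scalar $g_\chi$ for each star.
\end{itemize}
There are at most $N^4$ coordinates. For a $d\times L$ array $H$ and a selection $s\in\{1,\dots,L\}^d$, put
\[
\Psi(H,s)=\lambda\sum_{t=1}^dH_{t,s_t}-A.
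\]
The instances are of four types, which we list by their logits.
\begin{enumerate}
\item[(I)] $\eta H^{u,a}_{t,l}-A$, for each key $(u,a)$ and each entry $(t,l)$.
\item[(II)] $\Psi(H^{u_i,a},s)+\eta J^{\chi,b}_{t,l}$ with $b=\pi_{u_iv}(a)$. There is one for each star $\chi=(v;u_1,\dots,u_h)$, position $i$, value $a\in\calA$, entry $(t,l)$ of block $i$, and selection $s$. Its key is $(u_i,a)$.
\item[(III)] $\Psi(J^{\chi,b},s)+\eta g_\chi$, for each star $\chi$, each $b\in\calB$ and each selection $s$.
\item[(IV)] $K^{-2}g_\chi$, for each star $\chi$, in many copies.
\end{enumerate}
Types I--III account for at most $L^dN^4=o(K)$ instances. The rest of the $K$ instances are of type IV, divided as evenly as possible among the stars. Each star thus has $(1+o(1))K/M$ copies.

Every logit has variance at most $\lambda^2d+\eta^2\le R^2$, and is nondecreasing in every Gaussian coordinate. The construction takes time $\mathrm{poly}(K)=n^{\mathrm{polylog}\,n}$. Theorem \ref{thm:lower} therefore follows from Lemma \ref{lem:sparse} and the next two lemmas.

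\subsection*{Satisfiable Formulas}

\begin{lemma}
If the formula is satisfiable, then $\OPT(T)=o(1)$.
\end{lemma}

\noindent\textbf{Proof.}
Let $a(\cdot)$ and $b(\cdot)$ satisfy all edges. Write $H^u=H^{u,a(u)}$ and $J^\chi=J^{\chi,b(v)}$. To \emph{measure} an instance means to obtain its raw score with $k=d^{10}$. Consider the following policy, at first with no limit on the budget.
\begin{enumerate}
\item For each $u$, measure the $dL$ type I instances of the key $(u,a(u))$. Add $A$ and divide by $\eta$ to get an estimate $\widehat H^u$. Let $s^u$ maximize $\Psi(\widehat H^u,\cdot)$.
\item For each star $\chi$, position $i$ and entry of block $i$, measure the type II instance with key $(u_i,a(u_i))$ and selection $s^{u_i}$. Subtract $\Psi(\widehat H^{u_i},s^{u_i})$ and divide by $\eta$. Since $\pi_{u_iv}(a(u_i))=b(v)$ for all $i$, this gives an estimate $\widehat J^\chi$ of the whole array $J^\chi$. Let $s^\chi$ maximize $\Psi(\widehat J^\chi,\cdot)$.
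\item For each star, measure the type III instance $(\chi,b(v),s^\chi)$. Subtract $\Psi(\widehat J^\chi,s^\chi)$ and divide by $\eta$ to get $\widehat g_\chi$. Output its sign for all type IV copies of $\chi$.
\end{enumerate}

Fix a star. Its output depends on $O(d)$ measurements. By Proposition \ref{prop:score} and Chebyshev's inequality, all their errors are at most $d^{-4}$ with probability $1-O(1/d)$. We have $\lambda d\le R\sqrt d\le d$ by \eqref{eq:orders}. On this event, the entrywise errors of $\widehat H^{u_i}$, $\widehat J^\chi$ and $\widehat g_\chi$ are therefore $O(d^{-4})$, $O(d^{-3})$ and $O(d^{-2})$ respectively. So the sign of $g_\chi$ is found with probability $1-o(1)$. On the same event, each selection maximizes the corresponding true $\Psi$ to within $o(1)$.

For a standard normal array $H$, the variable $\max_s\Psi(H,s)=\lambda\sum_t\max_lH_{t,l}-A$ has mean in $[-1,1]$ and variance $O(R^2)=o(A^2)$. With probability $1-o(1)$, it is at most $\beta A/5$ in absolute value for each of the at most $h+1$ arrays involved. With probability $1-o(1)$, the same bound holds for $\eta$ times each of the $O(d)$ coordinates involved. The logits measured for this star are then at most $A+\beta A/2$ in absolute value in step 1, and at most $\beta A/2$ in steps 2 and 3.

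Now abort a measurement, returning zero, if it would need more than $e^{A+3\beta A/4}$ labels in step 1, or more than $e^{3\beta A/4}$ labels in steps 2 and 3. By Proposition \ref{prop:score} and Markov's inequality, a measurement whose logit obeys the above bound is aborted with probability at most $4d^{10}e^{-\beta A/4}=o(1/d)$. So each star is still correct with probability $1-o(1)$. The total number of labels is at most
\[
|\calU|\,dL\,e^{A+3\beta A/4}+M(dL+1)e^{3\beta A/4}\le M(2dL+1)e^{3\beta A/4}\le T.
\]
Instances of types I--III contribute $o(1)$ to the error rate. \hfill$\square$

\subsection*{Unsatisfiable Formulas}

\begin{lemma}
If the conclusion of Lemma \ref{lem:sparse} holds, then $\OPT(\Lambda_\gamma T)\ge1/2-o(1)$.
\end{lemma}

\noindent\textbf{Proof.}
Fix a policy with budget $\Lambda_\gamma T\le K$. Replace all type IV labels by fair coin flips. This changes the error rate by at most $K\cdot K^{-2}\,\E\max_\chi|g_\chi|=o(1)$. Conditioning on these coins and on the policy's own randomness, we may assume that the policy is deterministic and queries only types I--III.

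\emph{Revealed coordinates.} For the analysis, we reveal some coordinates after each positive label.
\begin{itemize}
\item A positive label of type I or II \emph{buys} its key $(u,a)$. We reveal $H^{u,a}$. For each star $\chi=(v;u_1,\dots,u_h)$ and each position $i$ with $u_i=u$, we also reveal block $i$ of $J^{\chi,\pi_{uv}(a)}$.
\item A positive label of type III \emph{opens} its star $\chi$. We reveal $g_\chi$ and all the arrays $J^{\chi,b}$, $b\in\calB$.
\end{itemize}
The \emph{history} consists of the queries, the labels and the revealed values. The set of revealed coordinates is determined by the queries and labels, and the logit of every positive label depends only on revealed coordinates. Given the history, the density of the unrevealed coordinates is therefore proportional to their standard normal density times $\prod\sigma(-f_j)$, where the product is over the negative labels so far. This product is coordinatewise nonincreasing.

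Let $j$ be the next query. Write $f_j=-A+f_j^{\rm rev}+f_j^{\rm unrev}$, separating the terms in revealed and unrevealed coordinates. We have $\sigma(f_j)\le e^{f_j}$, and $e^{f_j}$ is coordinatewise nondecreasing. Harris's inequality gives
\begin{equation}\label{eq:harris}
\Pr(\text{the next label is positive}\mid\text{history})\le\exp\bigl(-A+f_j^{\rm rev}+R^2/2\bigr).
\end{equation}

\emph{Regular histories.} Call a history \emph{regular} if
\begin{itemize}
\item every revealed entry of a $J$-array is at most $\sqrt{10\ln N}$, and
\item every revealed block satisfies $\lambda\sum_t\max_lJ_{t,l}\le(A+1)/h+R\sqrt{10\ln N}$, where the sum is over the rows of the block.
\end{itemize}
The left side of the last inequality is an $R$-Lipschitz function of the block, with mean at most $(A+1)/h$. There are at most $2N^4$ entries and blocks in all. By Gaussian concentration, with probability $1-O(1/N)$ all of them obey these bounds, and then every history is regular.

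\emph{Fresh queries.} Call a query of type I or II \emph{fresh} if its key has not been bought. Call a query of type III fresh if its star is neither open nor linked by the keys bought so far.

For a fresh query of type I or II, the $H$-array is unrevealed. So $f_j^{\rm rev}$ is either zero or $\eta$ times one entry of a $J$-array. For a fresh query of type III, $g_\chi$ is unrevealed. Moreover at most one block of $J^{\chi,b}$ is revealed, since two revealed blocks would mean that the bought keys link $\chi$. In both cases, at a regular history, \eqref{eq:A} gives $f_j^{\rm rev}\le2\beta A+1$. By \eqref{eq:harris} and \eqref{eq:orders}, the label is then positive with probability at most $e^{-(1-3\beta)A}$.

By \eqref{eq:budget}, the expected number of positive labels on fresh queries at regular histories is at most $2Me^{-4\beta A}$. By Markov's inequality, with probability $1-o(1)$ the whole run has at most $Me^{-\beta A}$ positive labels on fresh queries.

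Every bought key was first bought by such a label. So on this event the final set of bought keys links at most $M/A$ stars, by Lemma \ref{lem:sparse}. Every open star was either opened by a fresh query or is linked by that set. Hence at most $Me^{-\beta A}+M/A$ stars are opened, and
\begin{equation}\label{eq:open}
\frac1M\sum_\chi\Pr(\chi\text{ is opened})=o(1).
\end{equation}

\emph{Unopened stars.} Fix $\chi$, and consider a second run in which every type III query of $\chi$ returns $-1$. The output of this run is independent of $g_\chi$, so it is wrong on each type IV copy of $\chi$ with probability $1/2$. If the two runs use the same weights and the same label randomness, they coincide unless $\chi$ is opened in the first. Each copy is therefore misclassified in the first run with probability at least $1/2-\Pr(\chi\text{ is opened})$. Averaging over the instances and using \eqref{eq:open} proves the lemma. \hfill$\square$

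\end{document}
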